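\documentclass[12pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bom}{\bm{m}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Vanishing cells, centroidal power diagrams and convergence of the generalized Lloyd algorithm for tame or generic data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
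In this paper we study the generalized Lloyd algorithm of Bourne and Roper, which computes \emph{centroidal power diagrams} for optimal location problems with a concave cost $f$ of the cell masses. Their convergence theorem assumes that each energy level contains finitely many critical points and that no cell vanishes in the limit. We show by example that cells can vanish. We prove, with neither assumption, that if the density is bounded and subanalytic and $f$ is tame (e.g., a power law, an entropy or a polynomial), then from every initial condition the non-vanishing cells and their generators converge to a centroidal power diagram. All the generators converge if in addition $f'(0)=\infty$ or the support of the density is a finite union of polytopes. For arbitrary bounded densities the same conclusions follow from the first assumption alone. Finally, given a $C^2$ cost and a bound on the number of generators, we prove that for an open dense set of positive continuous densities the algorithm converges at least linearly from every initial condition.
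\end{abstract}

\section{Introduction}
In this paper we analyze the long-time behaviour of an algorithm for optimal location, variable-rate quantization and pattern formation problems. It was formulated by Bourne and Roper \cite{BR}; special cases appear in \cite{BPR} and, for entropy-constrained quantization, in \cite{CLG}. Unlike the classical Lloyd algorithm it is designed to shrink and eliminate unprofitable cells. The main difficulty is that a cell can shrink forever without being eliminated, so that the iterates approach the boundary of the set on which the algorithm is defined.

\subsection{The energy}
Let $\Omega\subset\R^d$, $d\ge2$, be a compact convex set with nonempty interior. Let $\rho:\Omega\to[0,\infty)$ be bounded and measurable, and let $\mu=\rho\,d\bx$ have total mass $m_\Omega>0$. The support $S$ of $\mu$ need not be convex. Throughout the paper the cost $f$ satisfies
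\[
f\in C^0([0,\infty))\cap C^1((0,\infty)),\qquad f\text{ is concave},\qquad f(0)\ge0 .
\]
We write $\kappa=f'(0):=\lim_{m\to0}f'(m)\in(-\infty,\infty]$.

Given generators $(\bX,\bw)=((\bx_1,\dots,\bx_N),(w_1,\dots,w_N))\in(\R^d)^N\times\R^N$, define the power functions, power cells and masses by
\[
\psi_i(\bx)=|\bx-\bx_i|^2-w_i,\qquad P_i=\{\bx\in\Omega:\psi_i(\bx)\le\psi_j(\bx)\ \forall\,j\},\qquad m_i=\mu(P_i).
\]
If the points $\bx_i$ are distinct, then the cells partition $\Omega$ up to null sets, and the energy is
\[
E(\bX,\bw)=\sum_{i=1}^N\Big\{f(m_i)+\int_{P_i}|\bx-\bx_i|^2\,d\mu\Big\}.
\]

\subsection{The generalized Lloyd algorithm and its convergence}
Let $\G^N$ be the open set of generators with distinct points and positive masses. On $\G^N$ the Lloyd maps are
\[
\bxi_i(\bX,\bw)=\frac1{m_i}\int_{P_i}\bx\,d\mu,\qquad \omega_i(\bX,\bw)=-f'(m_i).
\]
Their fixed points, which we just call \emph{fixed points}, generate centroidal power diagrams and are critical points of $E$. An iteration of the algorithm has two steps:
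\begin{itemize}
\item[\textbf{(1)}] Set $\bx_i^{k+1}=\bxi_i(\bX^k,\bw^k)$ and $w_i^{k+1}=\omega_i(\bX^k,\bw^k)$ for all $i$.
\item[\textbf{(2)}] Delete every generator whose new cell has zero mass.
\end{itemize}
(In \cite{BR} these are called empty cells; the centroid is undefined whenever the mass is zero.) Only finitely many deletions can occur. After discarding finitely many iterates, every run of the algorithm is therefore a sequence $(\bX^k,\bw^k)_{k\ge0}$ in $\G^N$, with $N$ fixed and $\bX^k\in\Omega^N$, that is produced by step (1) alone. We call such a sequence an \emph{orbit}.

Bourne and Roper prove that the algorithm is energy decreasing \cite[Thm.~3.1]{BR}, and that an orbit converges to a critical point \cite[Thm.~3.3]{BR} provided that
\begin{itemize}
\item[(H1)] each level set of $E$ contains only finitely many critical points, and
\item[(H2)] the orbit stays in a compact subset of $\G^N$.
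\end{itemize}
They note that (H1) can fail for symmetric data, and that (H2) is supported by experiments but hard to prove \cite[Rem.~3.4]{BR}. They also observe linear convergence numerically \cite[\S5.2]{BR}. We improve on this as follows.

Hypothesis (H2) can fail, even for a constant density, a quadratic cost and an open set of initial conditions (\S\ref{sec:disc}). However, it is not needed for the convergence of the masses, the weights, and the non-vanishing cells and their points. For subanalytic $\rho$ and tame $f$ (see \S\ref{sec:tame}), neither is (H1). If moreover $\kappa=\infty$, as for all the costs used in the experiments of \cite{BR}, or if $S$ is a finite union of polytopes, then the entire orbit converges. This is Theorem \ref{thm:main}. Theorem \ref{thm:linear} shows that for $C^2$ costs and generic positive continuous densities no cell vanishes in the limit and every orbit converges at least linearly.

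\subsection{The case $f=0$: earlier convergence results}
For $f=0$ we recover the classical Lloyd algorithm. Convergence under hypotheses of the type (H1), (H2) was proved in \cite{DEJ}, and linear convergence for log-concave densities in one dimension in \cite{Kieffer}. Emelianenko, Ju and Rand \cite{EJR} showed that (H2) always holds if $\rho>0$ almost everywhere; see also \cite{PY}. The closest work to ours is by Portales, Cazelles and Pauwels \cite{PCP}, who removed (H1) for subanalytic densities (not necessarily bounded) with compact convex support. They leave the rate of convergence open \cite[Rem.~3.10]{PCP}. For general $f$ we know of no convergence theorem for the iterates beyond that of \cite{BR}.

From \cite{PCP} we take the idea of combining Kurdyka's inequality with the theory of subanalytic integrals. Their descent estimate rests on the lower bound on the masses from \cite{EJR}, which is false in our setting. We replace it with a mass-weighted estimate of the motion of the cells (Proposition \ref{prop:decrease}), a change of variables in the weights (Lemma \ref{lem:KL}), and a description of the places where a cell can vanish (\S\ref{sec:vanish}).

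\subsection{Limitations of the results}
If $\kappa<\infty$ and $S$ is not a finite union of polytopes, then Theorem \ref{thm:main} does not assert that the point of a vanishing cell converges. Such points have no effect on the limit diagram. Limits are critical points, but need not be local minimizers. Theorem \ref{thm:linear} does not decide whether a given density is generic, and \S\ref{sec:slow} shows that convergence can be sublinear for $\rho=1$.

\subsection{Structure of the paper}
The basic estimates are derived in \S\ref{sec:est}. We prove the convergence theorem, and rates for tame data, in \S\ref{sec:conv}. Generic densities are treated in \S\ref{sec:generic}, and \S\ref{sec:ex} contains examples.

\section{Energy estimates and accumulation points}
\label{sec:est}
In this section we quantify the energy decrease and identify the possible limits of an orbit.

\subsection{Notation and geometry of the cells}
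We write $\psi_i^k$, $P_i^k$, $m_i^k$, $E_k$ for the quantities associated to $(\bX^k,\bw^k)$, and
\[
\bom=(m_1,\dots,m_N),\qquad \sigma_i^k=\mu(P_i^k\,\triangle\,P_i^{k+1}),\qquad D=\operatorname{diam}\Omega,\qquad L=\|\rho\|_\infty D^{d-1}.
\]
Note that $|m_i^{k+1}-m_i^k|\le\sigma_i^k\le m_i^k+m_i^{k+1}$, and that a slab of width $t$ has mass at most $Lt$. Positive constants that do not depend on $k$ are denoted by $c$ and $C$.

Part (ii) of the following lemma has a counterpart for cells of equal mass in \cite{MSS}. Part (iii) is in the spirit of the lower bound on the cell sizes of minimizers in \cite{BPT}.

\begin{lemma}[Geometry of the cells]
\label{lem:geom}
\leavevmode
\begin{itemize}
\item[(i)] For every Borel set $A$ and hyperplane $\Sigma$, $\int_A\operatorname{dist}(\bx,\Sigma)\,d\mu\ge\mu(A)^2/(2L)$, provided that $A$ lies on one side of $\Sigma$.
\item[(ii)] On $\G^N$, $|\bxi_i-\bxi_j|\ge(m_i+m_j)/(2L)$ for $i\ne j$.
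\item[(iii)] Along an orbit, $f'(m_\Omega)\le f'(m_i^k)\le D^2+f'(m_\Omega/N)$.
\end{itemize}
\end{lemma}

\begin{proof}
The integral in (i) is at least $\int_0^\infty(\mu(A)-Lt)_+\,dt$. For (ii), apply (i) to $P_i$ and $P_j$, which lie on opposite sides of $\{\psi_i=\psi_j\}$. The lower bound in (iii) follows from concavity. For the upper bound choose $j$ with $m_j^k\ge m_\Omega/N$ and $\bx\in P_i^{k+1}$. Then $f'(m_i^k)\le\psi_i^{k+1}(\bx)\le\psi_j^{k+1}(\bx)\le D^2+f'(m_\Omega/N)$.
\end{proof}

\subsection{The helper function $H$}
We use a reduced form of the helper function of \cite[\S2.2]{BR}, which in turn is based on \cite{DEJ}:
\[
H(\bX,\bw,\bM)=\sum_{i=1}^N\{f(M_i)+w_iM_i\}+Q(\bX,\bw),\qquad Q(\bX,\bw)=\int_\Omega\min_i\psi_i\,d\mu .
\]
Then $E(\bX,\bw)=H(\bX,\bw,\bom(\bX,\bw))$. By dominated convergence, $H$ is $C^1$ on the set where the points are distinct and the $M_i$ are positive, with
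\begin{equation}
\label{eq:DH}
\frac{\partial H}{\partial\bx_i}=2\int_{P_i}(\bx_i-\bx)\,d\mu,\qquad
\frac{\partial H}{\partial w_i}=M_i-m_i,\qquad
\frac{\partial H}{\partial M_i}=f'(M_i)+w_i .
\end{equation}
At a fixed point, with $\bM=\bom$, these derivatives vanish. The slab bound shows that $\bom$ is locally Lipschitz on $\G^N$. Therefore $E$ is differentiable at every fixed point and its gradient there is zero.

Let $B(m',m)=f(m)+f'(m)(m'-m)-f(m')$, which is nonnegative by concavity. The next result sharpens \cite[Thm.~3.1]{BR}.

\begin{proposition}[Quantitative energy decrease]
\label{prop:decrease}
Along an orbit, $H_k:=H(\bX^{k+1},\bw^{k+1},\bom^k)$ satisfies $E_k\ge H_k\ge E_{k+1}$, and
\begin{equation}
\label{eq:decrease}
E_k-E_{k+1}\ge\sum_{i=1}^N\Big\{m_i^k|\bx_i^{k+1}-\bx_i^k|^2+B(m_i^{k+1},m_i^k)+\frac{(m_i^k+m_i^{k+1})(\sigma_i^k)^2}{64N^3L^2}\Big\}.
\end{equation}
\end{proposition}

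\begin{proof}
Since $w_i^{k+1}=-f'(m_i^k)$, we have $H_k-E_{k+1}=\sum_iB(m_i^{k+1},m_i^k)$. Since $\bx_i^{k+1}$ is the centroid of $P_i^k$,
\[
E_k-H_k=\sum_im_i^k|\bx_i^{k+1}-\bx_i^k|^2+R,\qquad R=\sum_{i\ne j}\int_{P_i^k\cap P_j^{k+1}}(\psi_i^{k+1}-\psi_j^{k+1})\,d\mu .
\]
On $P_j^{k+1}$ the integrand equals $2|\bx_i^{k+1}-\bx_j^{k+1}|$ times the distance to the hyperplane $\{\psi_i^{k+1}=\psi_j^{k+1}\}$. With $\mu_{ij}=\mu(P_i^k\cap P_j^{k+1})$, Lemma \ref{lem:geom}(i),(ii) gives
\begin{equation}
\label{eq:R}
R\ge\frac1{2L^2}\sum_{i\ne j}(m_i^k+m_j^k)\mu_{ij}^2 .
\end{equation}
We may assume $N\ge2$. Fix $i$. Since $\sigma_i^k=\sum_{j\ne i}(\mu_{ij}+\mu_{ji})$, there is a $j\ne i$ such that $a=\max\{\mu_{ij},\mu_{ji}\}$ satisfies $\sigma_i^k\le2Na$. Also $a\le m_i^k+m_j^k$, and so $m_i^k+m_i^{k+1}\le2m_i^k+\sigma_i^k\le4N(m_i^k+m_j^k)$. Hence
\[
(m_i^k+m_i^{k+1})(\sigma_i^k)^2\le16N^3(m_i^k+m_j^k)a^2 .
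\]
When we sum over $i$, each term of \eqref{eq:R} is used at most twice. This yields \eqref{eq:decrease}.
\end{proof}

The energy is bounded below, so $E_k$ decreases to a limit $E_\infty$. We set
\[
e_k=E_k-E_\infty,\qquad \delta_k=(E_k-E_{k+1})^{1/2}.
\]

\subsection{Vanishing cells}
\label{sec:vanish}
If the mass of a cell tends to zero, then its weight tends to $-\kappa$. This motivates the following definition. Let $(\bX,\bw)\in\G^n$ and $\kappa<\infty$. For $\by\in\R^d$ define
\[
g_{\by}(\bx)=|\bx-\by|^2+\kappa-\min_i\psi_i(\bx),\qquad K_{\by}=\operatorname{conv}\{\bx\in S:g_{\by}(\bx)=0\}.
\]
We call $\by$ a \emph{vanishing site} of $(\bX,\bw)$ if
\[
\by\notin\{\bx_1,\dots,\bx_n\},\qquad g_{\by}\ge0\text{ on }S,\qquad \by\in K_{\by}.
\]
If $\kappa=\infty$, then by definition there are no vanishing sites.

\begin{lemma}[Properties of vanishing sites]
\label{lem:sites}
\leavevmode
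\begin{itemize}
\item[(i)] If $g_{\by'}\ge0$ on $S$ and $\by'\in K_{\by}$, then $\by'=\by$.
\item[(ii)] If $S$ is a finite union of convex polytopes, then $(\bX,\bw)$ has finitely many vanishing sites.
\end{itemize}
\end{lemma}

\begin{proof}
Property (i): The affine function $g_{\by'}-g_{\by}$ is nonnegative at the zeros of $g_{\by}$ in $S$, and hence on $K_{\by}$. Its value at $\by'$ is $-|\by'-\by|^2$.

Property (ii): Intersect the polytopes with the cells. This expresses $S$ as a finite union of convex polytopes, independent of $\by$, on each of which $g_{\by}$ is affine. If $g_{\by}\ge0$ on $S$, then its zero set in $S$ is a union of faces of these polytopes. There are therefore finitely many possibilities for $K_{\by}$. By (i), distinct vanishing sites have distinct sets $K_{\by}$.
\end{proof}

We will apply the next lemma both to the tails of a single orbit and to sequences of fixed points for varying densities.

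\begin{lemma}[Limits of almost stationary orbits]
\label{lem:limit}
Let $\rho_l$ be densities with support $S$ that converge uniformly to $\rho$. For each $l$ let $(\bX^{l,k},\bw^{l,k})_{k\ge0}$ be an orbit for $\rho_l$ with $N$ generators and energies $E_{l,k}$. Suppose that, as $l\to\infty$,
\[
E_{l,0}-E_{l,2}\to0,\qquad \bX^{l,1}\to\bX^*,\qquad \bom^{l,1}\to\bom^*,
\]
and let $I=\{i:m_i^*>0\}$. Then:
\begin{itemize}
\item[(i)] The weights $w_i^*=-f'(m_i^*)$ are finite, and $(\bX^{l,k},\bw^{l,k})\to(\bX^*,\bw^*)$ for $k=1,2$.
\item[(ii)] $(\bx_i^*,w_i^*)_{i\in I}$ is a fixed point for $\rho$, with energy $\lim_lE_{l,1}-(N-|I|)f(0)$. Its cells $P_i^*$ have masses $m_i^*$, and $\mu(P_i^{l,1}\triangle P_i^*)\to0$.
\item[(iii)] For $j\notin I$, $\bx_j^*$ is a vanishing site of this fixed point.
\end{itemize}
\end{lemma}

\begin{proof}
We can choose $L$ independently of $l$. By \eqref{eq:decrease}, $\bom^{l,k}\to\bom^*$ for $k=0,1,2$, and $\bx_i^{l,2}\to\bx_i^*$ for $i\in I$. By Lemma \ref{lem:geom}(iii) the $w_i^*$ are finite, and $\bw^{l,k}\to\bw^*$ for $k=1,2$.

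Let $i\in I$. Lemma \ref{lem:geom}(ii) shows that $\bx_i^*\ne\bx_j^*$ for all $j\ne i$. Hence the indicator function of $P_i^{l,1}$ converges almost everywhere to that of $P_i(\bX^*,\bw^*)$, and this cell has mass $m_i^*$ and centroid $\lim_l\bx_i^{l,2}=\bx_i^*$. Deleting the generators with indices outside $I$ can only enlarge these cells. It enlarges them by $\mu$-null sets, because $\sum_{i\in I}m_i^*=m_\Omega$. This proves (ii).

Now let $j\notin I$, in which case $\kappa=-w_j^*<\infty$. Let $\by=\bx_j^*$ and let $\by'$ be the limit of a subsequence of $\bx_j^{l,2}$. Define $g_{\by}$ and $g_{\by'}$ using the fixed point from (ii). Then, uniformly on $\Omega$,
\begin{equation}
\label{eq:unif}
\psi_j^{l,1}-\min_{i\in I}\psi_i^{l,1}\to g_{\by}.
\end{equation}
Suppose that $g_{\by}$ is negative at a point of $S$. Then for large $l$ a fixed neighbourhood of this point is disjoint from all the cells $P_i^{l,1}$, $i\in I$. This neighbourhood has positive mass, which contradicts $\sum_{i\in I}m_i^{l,1}\to m_\Omega$. Therefore $g_{\by}\ge0$ on $S$. The same argument with $k=2$ gives $g_{\by'}\ge0$ on $S$.

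The left-hand side of \eqref{eq:unif} is nonpositive on the nonempty set $S\cap P_j^{l,1}$. By compactness, these sets eventually lie in any given neighbourhood of $\{\bx\in S:g_{\by}(\bx)=0\}$. Their centroids are $\bx_j^{l,2}$, and so $\by'\in K_{\by}$. Lemma \ref{lem:sites}(i) gives $\by'=\by$. This proves (iii) and completes the proof of (i).
\end{proof}

\subsection{A gradient inequality for tame data}
\label{sec:tame}
By \emph{subanalytic} we mean globally subanalytic, i.e., definable in the structure $\R_{\rm an}$. By \emph{tame} we mean definable in $\R_{\rm an,exp}$. Both structures are o-minimal; see \cite{DM} for their basic properties. Semialgebraic functions, and analytic functions restricted to compact semialgebraic sets, are subanalytic. Tame functions include the subanalytic functions, $\exp$, $\log$ and real powers, and they are closed under algebraic operations and composition. We consider two assumptions, the second stronger than the first:
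\begin{itemize}
\item[(A)] $\rho$ is subanalytic, and $f$ is tame on $[a,m_\Omega]$ for every $a\in[0,m_\Omega)$ with $f'(a)<\infty$.
\item[(A$'$)] $\rho$ is a finite sum of functions $\phi\mathbf 1_K$, where $K\subseteq\Omega$ is a convex polytope and $\phi$ is analytic near $K$, and $f$ is subanalytic on the intervals in (A).
\end{itemize}
We need two known results.

\emph{Integration} (\cite{CLR}, \cite[Thm.~1.3]{CM}). If $\phi(\bu,\bx)$ is subanalytic and integrable in $\bx$ for every $\bu$, then $\int\phi(\bu,\bx)\,d\bx$ is a polynomial in subanalytic functions of $\bu$ and logarithms of positive subanalytic functions of $\bu$. In particular it is tame.

\emph{Kurdyka's inequality} \cite[Thm.~1]{Kurdyka}. Let $G$ be a positive $C^1$ function on a bounded open set, definable in an o-minimal structure. Then there exist $\tau>0$ and a continuous, increasing, concave function $\varphi$ on $[0,\tau)$, definable in the same structure and $C^1$ on $(0,\tau)$, such that $\varphi(0)=0$ and
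\[
\varphi'(G)\,|\nabla G|\ge1\quad\text{wherever }G<\tau .
\]
(Concavity is not stated in \cite{Kurdyka}. However, $\varphi'$ is monotone near $0$, and if it is increasing then $\varphi$ can be replaced by a linear function.) It is important for us that nothing is assumed about $G$ at the boundary of its domain.

\begin{lemma}[Gradient inequality along an orbit]
\label{lem:KL}
Assume (A) and consider an orbit with $e_k>0$ for all $k$. There is a function $\varphi$ as above such that, for all large $k$,
\begin{equation}
\label{eq:KL}
\varphi'(e_{k+1})(\delta_k+\delta_{k+1})\ge1 .
\end{equation}
Under (A$'$) we can take $\varphi(t)=Ct^\theta$ for some $\theta\in(0,\frac12)$.
\end{lemma}

\begin{proof}
Since $e_k>0$ for all $k$, we have $N\ge2$. If $\kappa<\infty$, let $m_-=0$. If $\kappa=\infty$, use Lemma \ref{lem:geom}(iii) to choose $m_->0$ smaller than all the masses. In both cases $m_i^k\in(m_-,m_\Omega)$, and $\eta(m):=f'(m_-)-f'(m)$ is continuous, nondecreasing and tame on $[m_-,m_\Omega]$. We claim that
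\begin{equation}
\label{eq:eta}
\eta(m)(m'-m)^2\le C\{m(m'-m)^2+B(m',m)\}\qquad\text{for }m,m'\in(m_-,m_\Omega).
\end{equation}
This is clear when $m$ is bounded away from zero, so suppose that $m_-=0$. By o-minimality there is a $b\in(0,m_\Omega/2)$ such that $\eta$ is $C^1$ on $(0,2b)$ and either $\eta'\le1$ or $\eta'\ge1$ throughout this interval. Let $m<b$. In the first case $\eta(m)\le m$. In the second case $|\eta(t)-\eta(m)|\ge\min\{|t-m|,b\}$ for $t\in[0,m_\Omega]$, and so
\[
B(m',m)=\int_m^{m'}(\eta(t)-\eta(m))\,dt\ge\frac b{2m_\Omega}(m'-m)^2 .
\]
This proves \eqref{eq:eta}.

We change variables by $w_i(\bm s)=s_i^2-f'(m_-)$ and define
\[
G(\bX,\bm s,\bM)=H(\bX,\bw(\bm s),\bM)-E_\infty .
\]
The sequence $\bu^k=(\bX^{k+1},(\eta(m_i^k)^{1/2})_i,\bom^k)$ lies in some open ball. Restrict $G$ to the open subset of this ball where the points are distinct, $\bM\in(m_-,m_\Omega)^N$ and $G>0$. The function $G$ is $C^1$, and it is tame by the integration theorem. We have $G(\bu^k)=H_k-E_\infty\in[e_{k+1},e_k]$. By \eqref{eq:DH}, at $\bu^k$,
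\[
\frac{\partial G}{\partial\bx_i}=2m_i^{k+1}(\bx_i^{k+1}-\bx_i^{k+2}),\qquad
\frac{\partial G}{\partial s_i}=2\eta(m_i^k)^{1/2}(m_i^k-m_i^{k+1}),\qquad
\frac{\partial G}{\partial M_i}=0 .
\]
Therefore \eqref{eq:decrease} and \eqref{eq:eta} give $|\nabla G(\bu^k)|\le C(\delta_k+\delta_{k+1})$. Since $\varphi'$ is nonincreasing, Kurdyka's inequality yields \eqref{eq:KL} after multiplying $\varphi$ by a constant.

Now assume (A$'$). For distinct points, $Q$ is a sum of integrals $\int_{K\cap P_i}\phi\,d\bx$, with $\phi$ analytic near $K$, multiplied by polynomials in $(\bX,\bw)$. The polytope $K\cap P_i$ is defined by a fixed number of linear inequalities. It is thus either empty or the union of a fixed number of possibly degenerate simplices with disjoint interiors. By semialgebraic choice, their vertices can be taken to be semialgebraic functions of $(\bX,\bw)$. The integral of $\phi$ over the simplex with vertices $\bv_0,\dots,\bv_d\in K$ is
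\[
|\det(\bv_1-\bv_0,\dots,\bv_d-\bv_0)|\int_{\{t_j\ge0,\ \sum t_j\le1\}}\phi\Big(\bv_0+\sum_{j=1}^dt_j(\bv_j-\bv_0)\Big)\,d\bm t ,
\]
and the last integral is analytic near the compact set $K^{d+1}$. Hence $G$ is subanalytic, and so is $\varphi$. The Puiseux expansion of $\varphi$ gives $\varphi'(t)\le Ct^{\theta-1}$ near $0$ for some $\theta>0$, which we are free to decrease.
\end{proof}

\section{Convergence of the algorithm}
\label{sec:conv}
We can now prove the main theorem. As an alternative to (A) we allow the following weak form of (H1), which needs no further regularity of the data:
\begin{itemize}
\item[(B)] For each $n\le N$, at most countably many fixed points in $\G^n$ have the same energy.
\end{itemize}

\begin{theorem}[Convergence without a compactness assumption]
\label{thm:main}
Assume (A) or (B), and let $(\bX^k,\bw^k)$ be any orbit with $N$ generators.
\begin{itemize}
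\item[(i)] The limits $m_i^*=\lim_km_i^k$ and $w_i^*=\lim_kw_i^k$ exist for all $i$, and $\bx_i^*=\lim_k\bx_i^k$ exists for all $i\in I:=\{i:m_i^*>0\}$. In particular, the measures $\sum_im_i^k\delta_{\bx_i^k}$ converge weakly.
\item[(ii)] $(\bx_i^*,w_i^*)_{i\in I}$ is a fixed point, and hence a critical point of $E$. Its centroidal power diagram $\{P_i^*\}_{i\in I}$ satisfies $\mu(P_i^k\triangle P_i^*)\to0$.
\item[(iii)] If $\kappa>D^2+f'(m_\Omega/N)$, in particular if $\kappa=\infty$, then $I=\{1,\dots,N\}$ and the orbit converges in $\G^N$.
\item[(iv)] If $S$ is a finite union of convex polytopes, then $\bx_j^k$ also converges for $j\notin I$, so that the whole sequence $(\bX^k,\bw^k)$ converges.
\end{itemize}
\end{theorem}

\begin{proof}
Define $\bzeta_i^k=(m_i^k)^{3/2}(1,\bx_i^k)\in\R^{d+1}$. By \eqref{eq:decrease},
\begin{equation}
\label{eq:zeta}
|\bzeta_i^{k+1}-\bzeta_i^k|\le C(m_i^k+m_i^{k+1})^{1/2}\sigma_i^k+(m_i^k)^{3/2}|\bx_i^{k+1}-\bx_i^k|\le C\delta_k .
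\end{equation}
We first show that $\bzeta^k=(\bzeta_1^k,\dots,\bzeta_N^k)$ converges. We use two observations. If a bounded sequence in Euclidean space has increments tending to zero, then its accumulation points form a connected set, and so it converges if they are countable. Also, whenever $(\bX^{k_l},\bom^{k_l})$ converges, Lemma \ref{lem:limit} applies with $\rho_l=\rho$ to the tails of the orbit that start at $k_l-1$.

Assume (B). By Lemma \ref{lem:limit}(ii), each accumulation point of $\bzeta^k$ is determined by a set of indices $J$ and a fixed point in $\G^{|J|}$ with energy $E_\infty-(N-|J|)f(0)$. There are countably many of these, and $\delta_k\to0$. Therefore $\bzeta^k$ converges.

Assume (A). If $e_k=0$ for some $k$, then $\bzeta^k$ is eventually constant. Otherwise we use the summation argument of \cite{AMA,AB}. By the concavity of $\varphi$ and Lemma \ref{lem:KL}, for large $l$,
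\[
\varphi(e_{l+1})-\varphi(e_{l+2})\ge\varphi'(e_{l+1})\,\delta_{l+1}^2\ge\frac{\delta_{l+1}^2}{\delta_l+\delta_{l+1}}\ge\frac{3\delta_{l+1}-\delta_l}4 .
\]
Summing over $k\le l\le n$ and letting $n\to\infty$ gives, for large $k$,
\begin{equation}
\label{eq:tail}
\sum_{l>k}\delta_l\le\tfrac12\delta_k+2\varphi(e_{k+1}).
\end{equation}
By \eqref{eq:zeta}, $\bzeta^k$ converges.

In both cases it follows that $\bom^k$ converges and that $\bx_i^k$ converges for $i\in I$. Every subsequence has a further subsequence along which $\bX^k$ converges. Hence Lemma \ref{lem:limit} gives the rest of (i) and (ii). It also shows that $\bX^{k+1}-\bX^k\to\bm0$ and that, for $j\notin I$, every accumulation point of $\bx_j^k$ is a vanishing site of $(\bx_i^*,w_i^*)_{i\in I}$. Statement (iv) now follows from Lemma \ref{lem:sites}(ii). Statement (iii) follows from Lemma \ref{lem:geom}(iii).
\end{proof}

\begin{remark}[Examples of admissible data]
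The block copolymer energy of \cite{BPR,BR} has $\rho=1$ and $f(m)=\lambda m^{(d-1)/d}$, $\lambda>0$. On any subanalytic convex body, every orbit for this energy converges in $\G^N$. This includes the ball, where (H1) fails because every partition into two half-balls gives a fixed point. The same conclusion holds for $f(m)=-\lambda m\log m$ and a population density that is piecewise constant on a grid in a convex polygon, even if it vanishes in some regions.
\end{remark}

The passage from \eqref{eq:KL} to a rate of convergence follows the pattern of \cite{AB}. See \cite{Josz} for an $o(1/k)$ estimate for the gradient method in o-minimal structures.

\begin{proposition}[Rates of convergence for tame data]
\label{prop:rates}
Under (A), every orbit satisfies $e_k=o(1/k)$. Under (A$'$), for every orbit there is an $\alpha>0$ such that $e_k=O(k^{-1-\alpha})$ and
\[
|\bom^k-\bom^*|+|\bw^k-\bw^*|+\sum_{i\in I}|\bx_i^k-\bx_i^*|=O(k^{-\alpha}).
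\]
\end{proposition}

\begin{proof}
We may assume that $e_k>0$ for all $k$. Let $t=e_{k+2}$ and $\beta\in(0,1]$. For large $k$, \eqref{eq:KL} gives $e_k-t=\delta_k^2+\delta_{k+1}^2\ge\frac12\varphi'(t)^{-2}$. Considering separately the cases $t\le e_k/2$ and $t>e_k/2$, we obtain
\[
e_{k+2}^{-\beta}-e_k^{-\beta}\ge\min\Big\{(2^\beta-1)e_k^{-\beta},\ \frac{\beta}{8\,t^{1+\beta}\varphi'(t)^2}\Big\}.
\]
For $\beta=1$ the right-hand side tends to infinity, because $t\varphi'(t)\le\varphi(t)\to0$. Thus $e_k=o(1/k)$. Under (A$'$) take $\beta=1-2\theta$. Then the right-hand side is bounded below by a positive constant, and so $e_k=O(k^{-1/\beta})$. By \eqref{eq:zeta} and \eqref{eq:tail}, $\bzeta^k$ converges at the rate $O(k^{-\theta/\beta})$. The masses and the points with $i\in I$ are H\"older functions of $\bzeta^k$ near its limit. Finally, $f'$ is continuous and subanalytic on $[m_-,m_\Omega]$, hence H\"older, which gives the rate for the weights.
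\end{proof}

\section{Linear convergence for generic densities}
\label{sec:generic}
In this section $f\in C^2((0,\infty))$, and $\rho$ belongs to the space $C_+(\Omega)$ of strictly positive continuous functions with the uniform norm. Then $S=\Omega$ and $\G^N$ does not depend on $\rho$.

\subsection{The algorithm in terms of moments}
For $q\in C^0(\Omega)$, and for $\bz=(m_i,\bm p_i)_{i=1}^N\in((0,\infty)\times\R^d)^N$, define
\[
Z_q(\bX,\bw)=\Big(\int_{P_i}(1,\bx)\,q(\bx)\,d\bx\Big)_{i=1}^N,\qquad \Gamma(\bz)=\big((\bm p_i/m_i)_i,\,(-f'(m_i))_i\big).
\]
Let $T_\rho=Z_\rho\circ\Gamma$ on the open set $\mathcal Z^N=\Gamma^{-1}(\G^N)$. Along an orbit, $\bz^k=Z_\rho(\bX^k,\bw^k)$ satisfies $(\bX^{k+1},\bw^{k+1})=\Gamma(\bz^k)$ and $\bz^{k+1}=T_\rho(\bz^k)$. The map $\Gamma$ is a bijection between the fixed points of $T_\rho$ and those of the Lloyd maps, and we identify them.

Differentiability results of the following type are known \cite[Prop.~3.8]{BR}, \cite{GKL,Liu}. We give a proof since we cannot assume that the diagram is in general position.

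\begin{lemma}[The derivative of $T_\rho$]
\label{lem:C1}
The map $Z_q$ is $C^1$ on $\G^N$, and its derivative is jointly continuous in $(q,\bX,\bw)$. The matrix $DT_\rho(\bz)$ is diagonalizable with nonnegative eigenvalues.
\end{lemma}

\begin{proof}
Fix $i$. For $j\ne i$ the affine function $b_j=\psi_j-\psi_i$ is positive in the interior of $P_i$ and negative in the interior of $P_j$. Thus the hyperplane $\{b_j=0\}$ meets the interior of $\Omega$. These hyperplanes are distinct. Indeed, if $b_j$ and $b_l$ were proportional, then one of $\psi_i,\psi_j,\psi_l$ would be a strict convex combination of the other two, and its cell would lie in a hyperplane. Both properties persist under small changes of the $b_j$.

Consequently the bounded function $\phi_j=(1,\bx)\,q\,\mathbf 1_\Omega\prod_{l\ne i,j}\mathbf 1_{\{b_l\ge0\}}$ is continuous at almost every point of $\{b_j=0\}$. The $i$-th block of $Z_q$ is $\int_{\{b_j\ge0\}}\phi_j\,d\bx$. Write the hyperplanes near $\{b_j=0\}$ as graphs over it. By Fubini's theorem and dominated convergence, the derivative of this integral with respect to $b_j$, in the direction of an affine function $b$, is
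\[
\frac1{|\nabla b_j|}\int_{\{b_j=0\}}b\,\phi_j\,dS .
\]
By dominated convergence again, this is continuous in $q$ and in all the $b_l$. This proves the first statement.

The functions
\[
\Psi(\bz)=\sum_i\Big\{\frac{|\bm p_i|^2}{m_i}-f(m_i)\Big\},\qquad h(\bm a_1,\dots,\bm a_N)=\int_\Omega\max_i\bm a_i\cdot(1,\bx)\,d\mu
\]
are convex. If $\Gamma(\bz)=(\bX,\bw)$, then the $i$-th block of $\nabla\Psi(\bz)$ is $\bm a_i=(w_i-|\bx_i|^2,2\bx_i)$, and $\bm a_i\cdot(1,\bx)=|\bx|^2-\psi_i(\bx)$. The map $(\bX,\bw)\mapsto(\bm a_i)_i$ is a diffeomorphism under which $\nabla h$ corresponds to $Z_\rho$. Hence $T_\rho=\nabla h\circ\nabla\Psi$, and $DT_\rho=D^2h\,D^2\Psi$ is a product of two symmetric positive semidefinite matrices. Any such product is diagonalizable with nonnegative eigenvalues \cite[Cor.~7.6.2]{HJ}.
\end{proof}

\subsection{Regular fixed points}
We call a fixed point \emph{regular} if it has no vanishing sites and $1$ is not an eigenvalue of $DT_\rho$ there. The function $g_{\by}$ is a maximum of affine functions with gradients $2(\bx_i-\by)$, and is therefore convex. Since $S=\Omega$, it follows that $\by$ is a vanishing site if and only if
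\begin{equation}
\label{eq:site}
\by\in\Omega\setminus\{\bx_1,\dots,\bx_N\},\qquad g_{\by}(\by)=0=\min_\Omega g_{\by}.
\end{equation}

\begin{lemma}[Vanishing sites are exceptional]
\label{lem:null}
The set $\mathcal N$ of $\bz\in\mathcal Z^N$ such that $\Gamma(\bz)$ has a vanishing site is $\sigma$-compact and has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Assume $\kappa<\infty$. The pairs $(\bz,\by)$ satisfying \eqref{eq:site} form a locally closed set, so its projection $\mathcal N$ is $\sigma$-compact. By Fubini's theorem it suffices to fix the masses, and hence $\bw$, and to show that the corresponding set of $\bX$ is null.

Let $\by$ satisfy \eqref{eq:site}. By the optimality condition for convex minimization there are indices, which we relabel $1,\dots,n$ with $n\ge1$, and numbers $\lambda_i>0$ such that $\psi_i(\by)=\kappa$ for $i\le n$ and
\[
\bnu:=\bv_1+\dots+\bv_n,\qquad\text{where }\bv_i=\lambda_i(\by-\bx_i)\ne\bm0,
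\]
lies in the outer normal cone to $\Omega$ at $\by$. Let $\Pi$ be the nearest-point projection onto $\Omega$ and let $\bu=\by+\bnu$. Then $\Pi\bu=\by$ and
\[
\bv_1=\bu-\Pi\bu-\bv_2-\dots-\bv_n,\qquad \bx_i=\Pi\bu-\sqrt{\kappa+w_i}\,\frac{\bv_i}{|\bv_i|}\quad(i\le n).
\]
These formulas define a locally Lipschitz map $(\bu,\bv_2,\dots,\bv_n)\mapsto(\bx_1,\dots,\bx_n)$ from the open subset of $\R^{nd}$ where $\bv_1,\dots,\bv_n\ne\bm0$ into $\R^{nd}$. The map is constant along each ray
\[
t\mapsto(\Pi\bu+t(\bu-\Pi\bu),\,t\bv_2,\dots,t\bv_n),\qquad t>0,
\]
and the ray has nonzero velocity because $\bv_1\ne\bm0$. The Jacobian determinant therefore vanishes wherever the map is differentiable. By the area formula its image is null. There are finitely many choices of indices, which completes the proof.
\end{proof}

Let $q_1,q_2,\dots$ be the monomials in $d$ variables. Given $\rho_0\in C_+(\Omega)$, choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j\|q_j\|_{C^0(\Omega)}<\min\rho_0$. Consider the random density
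\begin{equation}
\label{eq:random}
\rho=\rho_0+\sum_{j=1}^\infty\varepsilon_jt_jq_j ,
\end{equation}
where the $t_j$ are independent and uniformly distributed on $[-1,1]$.

\begin{proposition}[Regularity holds almost surely]
\label{prop:as}
With probability one, all fixed points for the density \eqref{eq:random}, with any number of generators, are regular.
\end{proposition}

\begin{proof}
We adapt the standard parametric transversality argument. Let $\bz\in\mathcal Z^N$. The linear map $q\mapsto Z_q(\Gamma(\bz))$ takes the polynomials onto $\R^{N(d+1)}$, since otherwise a nonzero piecewise affine function would be orthogonal to all polynomials in $L^2(\Omega)$. Hence, for some $n$, it takes the span of $q_1,\dots,q_n$ onto $\R^{N(d+1)}$, and this remains true on an open neighbourhood $V$ of $\bz$. Countably many such sets cover all the $\mathcal Z^N$. It is therefore enough to show that an irregular fixed point occurs in $V$ with probability zero. This event is the projection of a $\sigma$-compact subset of $[-1,1]^{\mathbb N}\times V$, and so it is measurable. By Fubini's theorem we may fix $t_j$ for $j>n$.

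Let $F(\bz,\bm t)=T_\rho(\bz)-\bz$ on $V\times(-1,1)^n$. This map is $C^1$ and $\partial_{\bm t}F$ is onto. Thus $\mathcal M=F^{-1}(\bm0)$ is an $n$-dimensional $C^1$ manifold, with tangent spaces $\{\partial_{\bz}F\,\dot\bz+\partial_{\bm t}F\,\dot{\bm t}=\bm0\}$. The projection $(\bz,\bm t)\mapsto\bm t$ of $\mathcal M$ is critical exactly where $DT_\rho(\bz)$ has the eigenvalue $1$. Its critical values form a null set, by Sard's theorem for $C^1$ maps between manifolds of equal dimension. The projection $(\bz,\bm t)\mapsto\bz$ of $\mathcal M$ is a submersion. By Lemma \ref{lem:null}, $\{(\bz,\bm t)\in\mathcal M:\bz\in\mathcal N\}$ is therefore null in $\mathcal M$, and its image under the first projection is null as well.
\end{proof}

\subsection{Convergence rate}
Let $\mathcal U_{N_0}$ be the set of $\rho\in C_+(\Omega)$ for which all fixed points with at most $N_0$ generators are regular.

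\begin{theorem}[Generic linear convergence]
\label{thm:linear}
Let $f\in C^2((0,\infty))$ and $N_0\in\mathbb N$. The set $\mathcal U_{N_0}$ is open and dense in $C_+(\Omega)$, and it contains the density \eqref{eq:random} almost surely. For each $\rho\in\mathcal U_{N_0}$:
\begin{itemize}
\item[(i)] There are finitely many fixed points with at most $N_0$ generators.
\item[(ii)] There is an $r<1$ such that every orbit with $N\le N_0$ generators converges to a fixed point $(\bX^*,\bw^*)\in\G^N$, with $|\bX^k-\bX^*|+|\bw^k-\bw^*|=O(r^k)$.
\item[(iii)] For every such orbit, either $e_k=O(\varepsilon^k)$ for all $\varepsilon>0$, or $e_{k+1}/e_k\to\lambda^2$, where $\lambda\in(0,1)$ is an eigenvalue of $DT_\rho$ at the limit.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{prop:as} gives the almost sure statement. It also gives density, since the $\varepsilon_j$ can be arbitrarily small.

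Let $\rho\in\mathcal U_{N_0}$, let $\rho_l\to\rho$, and let $(\bX^l,\bw^l)\in\G^N$ be fixed points for $\rho_l$, where $N\le N_0$. Apply Lemma \ref{lem:limit} to a subsequence of these constant orbits. The resulting fixed point for $\rho$ has no vanishing sites, so $I=\{1,\dots,N\}$. Thus the subsequence converges in $\G^N$ to a regular fixed point $(\bX^*,\bw^*)$. Taking $\rho_l=\rho$ shows that the fixed points in $\G^N$ form a compact set. They are isolated by the inverse function theorem, which proves (i).

To prove openness we check that the terms of the subsequence are eventually regular. By Lemma \ref{lem:C1}, $1$ is not an eigenvalue for large $l$. Suppose that infinitely many terms have vanishing sites $\by_l$, and that $\by_l\to\by$. The second condition in \eqref{eq:site} passes to the limit, so $\by=\bx_i^*$ for some $i$. This centroid is an interior point of $P_i^*$. Hence, for large $l$, $\by_l$ is an interior point of the $i$-th cell of $(\bX^l,\bw^l)$. There $g_{\by_l}$ has the nonzero gradient $2(\bx_i^l-\by_l)$, which contradicts \eqref{eq:site}.

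Now consider an orbit for $\rho$. By (i), Theorem \ref{thm:main} applies. Its limit has no vanishing sites, so by Lemma \ref{lem:limit}(iii) the orbit converges in $\G^N$. Let $\bz^*=\lim_k\bz^k$ and $\bv_k=\bz^k-\bz^*$. We may assume that $\bv_k\ne\bm0$ for all $k$, since otherwise the orbit is eventually constant. Then $\bv_{k+1}=DT_\rho(\bz^*)\bv_k+o(|\bv_k|)$. We claim that for some eigenvalue $\lambda$ of $DT_\rho(\bz^*)$,
\begin{equation}
\label{eq:poincare}
\bv_{k+1}=\lambda\bv_k+o(|\bv_k|).
\end{equation}
This is Poincar\'e's classical argument for difference equations. By Lemma \ref{lem:C1} we can choose an inner product that makes the eigenspaces an orthogonal decomposition. Given consecutive eigenvalues $0\le\lambda_-<\lambda_+$, let $a_k$ and $b_k$ be the norms of the components of $\bv_k$ with eigenvalues $\le\lambda_-$ and $\ge\lambda_+$. Then
\[
a_{k+1}\le\lambda_-a_k+o(a_k+b_k),\qquad b_{k+1}\ge\lambda_+b_k-o(a_k+b_k).
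\]
Unless $b_k=o(a_k)$, there is a $C$ such that $a_k\le Cb_k$ for infinitely many $k$. For these $k$ we have $a_{k+1}/b_{k+1}\le(\lambda_-/\lambda_+)a_k/b_k+o(1)$. Once $k$ is large the bound $a_k\le Cb_k$ therefore persists, and $a_k=o(b_k)$. Now let $\lambda$ be the smallest eigenvalue such that the components with eigenvalues $>\lambda$ are $o(|\bv_k|)$. By the dichotomy just proved, so are those with eigenvalues $<\lambda$. This gives \eqref{eq:poincare}.

Since $\bv_k\to\bm0$ and $\lambda\ne1$, we have $\lambda<1$. Statement (ii) follows, with any $r\in(0,1)$ that exceeds all the eigenvalues in $[0,1)$ at the finitely many fixed points.

By \eqref{eq:DH} and Lemma \ref{lem:C1}, $H$ is $C^2$ near its critical point $(\bX^*,\bw^*,\bom^*)$. Moreover $(\bX^{k+1},\bw^{k+1},\bom^{k+1})$ is a $C^1$ function of $\bz^k$. Hence $e_{k+1}=\mathcal Q(\bv_k)+o(|\bv_k|^2)$ for a quadratic form $\mathcal Q$. If $\lambda=0$, this gives the first alternative in (iii). If $\lambda>0$, then by \eqref{eq:decrease} and \eqref{eq:poincare}, for large $k$,
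\[
e_{k+1}\ge c\sum_i(\sigma_i^{k+1})^2\ge c\,|\bv_{k+2}-\bv_{k+1}|^2\ge c\,|\bv_k|^2 .
\]
Since $e_{k+2}=\lambda^2e_{k+1}+o(|\bv_k|^2)$, the second alternative holds.
\end{proof}

\section{Illustrations}
\label{sec:ex}
In this section we give examples with two generators and constant density, for which the algorithm reduces to a scalar iteration.

\subsection{A cell that vanishes but is never eliminated}
\label{sec:disc}
Let $\Omega$ be the unit disc, $\rho=1/\pi$ and $f(m)=m-m^2/2$. Suppose that $P_1$ is the cap $\{\bx\in\Omega:\bx\cdot\bm n\ge1-h\}$, where $|\bm n|=1$ and $h$ is small. Its mass is $m\sim\frac{4\sqrt2}{3\pi}h^{3/2}$. The next generators are
\[
\bx_1=\ell(1-m)\bm n,\qquad \bx_2=-\ell m\,\bm n,\qquad w_1=m-1,\qquad w_2=-m,
\]
where $\ell=1+O(h)$ because $\bx_1$ lies in the cap. The new first cell is a cap with the same normal and with height
\[
h'=1-\tfrac12(1-2m)(\ell+\ell^{-1})=2m+O(h^2).
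\]
Thus $0<h'<h/2$ for small $h$. For an open set of initial conditions in $\G^2$, the first cell has positive mass at every iteration and its mass tends to zero. So (H2) fails, and the nondegeneracy theorem of \cite{EJR} does not extend to general concave costs. Assumption (A) holds, so Theorem \ref{thm:main} applies.

\subsection{Sublinear convergence}
\label{sec:slow}
Let $\Omega=[0,1]^d$ and $\rho=1$. Let $\Phi\ge0$ be an even $C^2$ function on $[-\frac12,\frac12]$ with $0\le\Phi''\le\frac14$. Define $f(\frac12+s)=1-s^2/8+\Phi(s)$ and extend $f$ to a concave $C^2$ function on $[0,\infty)$. Suppose that the two cells are separated by the hyperplane on which the first coordinate equals $\frac12+s_k$, where $s_0\in(0,\frac12)$. Their centroids are a distance $\frac12$ apart, and their midpoint has first coordinate $\frac12+\frac12s_k$. Therefore
\[
s_{k+1}=\tfrac12s_k+f'(\tfrac12-s_k)-f'(\tfrac12+s_k)=s_k-2\Phi'(s_k).
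\]

First take $\Phi(s)=\varepsilon s^{2p+2}$, with $p\ge1$ an integer and $\varepsilon>0$ small. Then (A$'$) holds, and $s_{k+1}^{-2p}-s_k^{-2p}$ has a positive limit. Hence $s_k\sim ck^{-1/(2p)}$. The exponent $\alpha$ in Proposition \ref{prop:rates} can thus be arbitrarily small, and linear convergence does not hold for every positive continuous density.

Next take $\Phi(s)=\varepsilon s^4\exp(-1/|s|)$, so that (A) holds. Then $\exp(1/s_{k+1})-\exp(1/s_k)\to2\varepsilon$. Hence $s_k\sim1/\log k$ and $\sigma_1^k=s_k-s_{k+1}\sim1/(k\log^2k)$. Summing \eqref{eq:decrease} gives $e_k\ge c/(k\log^4k)$ for large $k$. Under (A), the estimate $e_k=o(1/k)$ therefore cannot be improved to $O(k^{-1-\alpha})$ for any $\alpha>0$.

\begin{thebibliography}{99}
\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.
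\bibitem{AB} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009), pp.~5--16.
\bibitem{BPR} D. P. Bourne, M. A. Peletier and S. M. Roper, \emph{Hexagonal patterns in a simplified model for block copolymers}, SIAM J. Appl. Math., 74 (2014), pp.~1315--1337.
\bibitem{BPT} D. P. Bourne, M. A. Peletier and F. Theil, \emph{Optimality of the triangular lattice for a particle system with Wasserstein interaction}, Comm. Math. Phys., 329 (2014), pp.~117--140.
\bibitem{BR} D. P. Bourne and S. M. Roper, \emph{Centroidal power diagrams, Lloyd's algorithm, and applications to optimal location problems}, SIAM J. Numer. Anal., 53 (2015), pp.~2545--2569. Numbering refers to the September 2014 preprint, arXiv:1409.2786.
\bibitem{CLG} P. A. Chou, T. Lookabaugh and R. M. Gray, \emph{Entropy-constrained vector quantization}, IEEE Trans. Acoust. Speech Signal Process., 37 (1989), pp.~31--42.
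\bibitem{CM} R. Cluckers and D. J. Miller, \emph{Stability under integration of sums of products of real globally subanalytic functions and their logarithms}, Duke Math. J., 156 (2011), pp.~311--348.
\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin, \emph{Nature log-analytique du volume des sous-analytiques}, Illinois J. Math., 44 (2000), pp.~884--888.
\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J., 84 (1996), pp.~497--540.
\bibitem{DEJ} Q. Du, M. Emelianenko and L. Ju, \emph{Convergence of the Lloyd algorithm for computing centroidal Voronoi tessellations}, SIAM J. Numer. Anal., 44 (2006), pp.~102--119.
\bibitem{EJR} M. Emelianenko, L. Ju and A. Rand, \emph{Nondegeneracy and weak global convergence of the Lloyd algorithm in $\R^d$}, SIAM J. Numer. Anal., 46 (2008), pp.~1423--1441.
\bibitem{GKL} F. de Gournay, J. Kahn and L. Lebrat, \emph{Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure}, Numer. Math., 141 (2019), pp.~429--453.
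\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.
\bibitem{Josz} C. Josz, \emph{Global convergence of the gradient method for functions definable in o-minimal structures}, Math. Program., 202 (2023), pp.~355--383.
\bibitem{Kieffer} J. C. Kieffer, \emph{Exponential rate of convergence for Lloyd's method I}, IEEE Trans. Inform. Theory, 28 (1982), pp.~205--210.
\bibitem{Kurdyka} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998), pp.~769--783.
\bibitem{Liu} Y. Liu, W. Wang, B. L\'evy, F. Sun, D.-M. Yan, L. Lu and C. Yang, \emph{On centroidal Voronoi tessellation: energy smoothness and fast computation}, ACM Trans. Graph., 28 (2009), Art.~101.
\bibitem{MSS} Q. M\'erigot, F. Santambrogio and C. Sarrazin, \emph{Non-asymptotic convergence bounds for Wasserstein approximation using point clouds}, Adv. Neural Inf. Process. Syst., 34 (2021).
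\bibitem{PY} G. Pag\`es and J. Yu, \emph{Pointwise convergence of the Lloyd algorithm in higher dimension}, arXiv:1401.0192.
\bibitem{PCP} L. Portales, E. Cazelles and E. Pauwels, \emph{On the sequential convergence of Lloyd's algorithms}, arXiv:2405.20744.
\end{thebibliography}

\end{document}
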